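# The limit of iterative penalized spline fitting for functional principal component models

Claude

*Autonomous unpublished manuscript*

**Summary.** Iterative penalized spline fitting estimates the mean of functional data by repeatedly subtracting fitted principal components and smoothing what remains. It is defined as running until convergence, but its theory covers a single step. We study the continued iteration in a smooth model of known finite rank with normal errors, using deterministic tuning and a tensor product spline covariance estimate. Suppose that $n$ curves are recorded on a common grid of $m$ points, that scores are grid averages, and that the smoother penalizes the $s$th derivative and has $q$ basis functions and $d$ degrees of freedom. Under growth conditions on the tuning parameters and a non-orthogonality condition on the mean, the limit is consistent if and only if $d^{2s+1}/(nm)\to\infty$ and $d^2/q\to\infty$. It is therefore inconsistent at the amount of smoothing that suits independent data, although its starting value is consistent. We obtain the exact order of the error in the consistent case and, under further conditions, a deterministic limit and a Cauchy limit in the inconsistent case. We also treat uniform random times, with a fixed, correctly specified spline space and a large fixed $m$. There the iteration is unstable at the true mean whenever some combination of the eigenfunctions vanishes at the left end point but not at the right. Centring the scores removes this instability.

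*Keywords*: Backfitting; Functional data; Inconsistency; Penalized spline regression; Principal components; Total least squares

## 1. Introduction

Estimation of the mean curve is the first stage of a functional principal component analysis, and it is well understood for non-iterative smoothers. If $n$ curves with $s$ square integrable derivatives are observed with noise at $m$ common times, the minimax squared error is of order $m^{-2s}+n^{-1}$, and a smoothing spline attains it (Cai and Yuan, 2011). For other designs, smoothers and losses, see Zhang and Wang (2016), Xiao (2020) and Berger *et al.* (2023). To make use of the within-subject correlation, Yao and Lee (2006) proposed iterative penalized spline (IPS) fitting. Principal components are estimated about the current mean and subtracted from the data, the resulting working data are smoothed as if they were independent, and the cycle is repeated until convergence. Their consistency theorems concern the first cycle.

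In this paper we ask what estimator results when the iteration is actually carried to its limit. An error in the mean that lies in the span $V$ of the eigenfunctions is absorbed by the scores, and the next smoothing step returns it almost unchanged. The limit is therefore decided by terms that are negligible over any fixed number of steps. On a common grid we find three such terms. The penalty pulls the estimate towards the smoothest function in $\mu+V$, where $\mu$ is the true mean. The noise in the estimated eigenfunctions acts on average as a ridge penalty, which pulls it back. The fluctuation of that noise pushes it in a random direction.

For the finite rank model and the spline-based version of IPS in Section 2, we show that the iterates on a common grid follow a finite dimensional random gradient flow made up of these three terms. Comparing their sizes gives a necessary and sufficient condition for consistency, provided that $\mu$ is not itself the smoothest member of $\mu+V$. Even when the limit is consistent, it is asymptotically no more precise than an average of $q$ curves, where $q$ is the number of basis functions. With uniform random times and a fixed spline space, the quadrature error in the scores takes over. It makes the iteration unstable for all large $m$ in a class of models that includes the random intercept and slope model.

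To our knowledge the limit of IPS has not been studied, but several ingredients have precedents. Neutral directions in backfitting with fixed linear smoothers are the concurvity of Buja *et al.* (1989). Rice (1986) showed that partial splines require undersmoothing, and the difficulty of separating a smooth covariate from a smooth nuisance function is central to spatial confounding (Datta and Stein, 2025). Alternation between regression and principal components was used by Bai (2009), whose theory requires regressors that the factors cannot absorb. That condition fails here. Jiang *et al.* (2021) studied the iterates of Bai's scheme, and Gao *et al.* (2024) used a related scheme for smoothing curves. Our reduction rests on the algebra of total least squares (Golub and Van Loan, 1980), and our Cauchy limit parallels that of limited information maximum likelihood in unidentified models (Phillips, 1989).

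Section 2 describes the model and the iteration. Results for a common grid are in Section 3 and those for random times are in Section 4. Section 5 contains concluding remarks, and Appendix A gives the assumptions and proofs.

## 2. Background

### 2.1. Model with measurement error

For $i=1,\ldots,n$ and $j=1,\ldots,m$ we observe

$$Y_{ij}=\mu(t_{ij})+\sum_{k=1}^K\xi_{ik}\,\phi_k(t_{ij})+\varepsilon_{ij},\qquad t_{ij}\in[0,1].\tag{1}$$

The eigenfunctions $\phi_k$ are orthonormal in $L^2[0,1]$, whose norm is $\|\cdot\|$, and their span is $V$. The score vectors are independent and identically distributed, with mean 0 and non-singular covariance $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_K)$. The errors are independent $\mathcal N(0,\sigma^2)$ variables. We write

$$N=nm,\qquad \tau^2=\sigma^2/N,\qquad \bar X=\mu+\sum_k\bar\xi_k\phi_k,\qquad \Psi b=\sum_k\lambda_k^{1/2}b_k\phi_k\quad(b\in\mathbb R^K),$$

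where $\bar\xi_k=n^{-1}\sum_i\xi_{ik}$.

### 2.2. Penalized spline estimation of the mean

Let $\mathcal S$ be the $q$-dimensional space of splines of degree $p$ with equally spaced simple knots. For an integer $1\le s\le p$ put $J(f,g)=\int f^{(s)}g^{(s)}$ and $J(f)=J(f,f)$. The initial estimate $\hat\mu^{(0)}$ minimizes

$$N^{-1}\sum_{i,j}\{Y_{ij}-f(t_{ij})\}^2+\alpha J(f)\tag{2}$$

over $f\in\mathcal S$. The smoothing parameter $\lambda^*$ of Yao and Lee (2006) is $N\alpha$.

### 2.3. The iteration

For $l=0,1,\ldots$ the following steps are performed.

*Step 1*: fit a surface in $\mathcal S\otimes\mathcal S$ by least squares to the raw covariances $\{Y_{ij}-\hat\mu^{(l)}(t_{ij})\}\{Y_{ij'}-\hat\mu^{(l)}(t_{ij'})\}$.

*Step 2*: compute its $K$ leading orthonormal eigenfunctions $\hat\phi_k$.

*Step 3*: compute scores $\hat\xi_{ik}$ by numerical integration of the residuals against $\hat\phi_k$.

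*Step 4*: obtain $\hat\mu^{(l+1)}$ from criterion (2), with $Y_{ij}$ replaced by $Y_{ij}-\sum_k\hat\xi_{ik}\hat\phi_k(t_{ij})$.

We consider two designs. On the *common grid* $t_{ij}=j/m$, all integrals in steps 2 and 3 are averages over the $m$ grid points. The terms $j=j'$ are kept in step 1, since the error variance only adds a multiple of the identity to the expected fitted operator.

With *random times*, $t_{i1}<\cdots<t_{im}$ is an ordered uniform sample. Then the terms $j=j'$ are omitted, step 2 is carried out in $L^2$, and step 3 uses the rule of Yao and Lee (2006),

$$\hat\xi_{ik}=\sum_{j=2}^m\{Y_{ij}-\hat\mu^{(l)}(t_{ij})\}\,\hat\phi_k(t_{ij})\,(t_{ij}-t_{i,j-1}).\tag{3}$$

This version differs from the original in three ways. Step 1 uses splines in place of a local linear smoother, $K$ and $\alpha$ are not chosen from the data, and on the common grid the first point is included in the scores.

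We write $\hat\mu^{(\infty)}$ for the limit of the iterates, and set $\|\hat\mu^{(\infty)}-\mu\|=\infty$ if there is none.

## 3. The iteration on a common grid

### 3.1. Consistency of the limit

Give $\mathcal S$ the inner product $\langle f,g\rangle=m^{-1}\sum_jf(j/m)g(j/m)$, and define the operator $D$ on $\mathcal S$ by $\langle f,Dg\rangle=J(f,g)$. The smoother is $S=(I+\alpha D)^{-1}$, and it has $d=\mathrm{tr}(S)$ degrees of freedom. Put $W=I-S$. The three terms described in Section 1 have sizes

$$\alpha,\qquad \nu=\tau^2\,\mathrm{tr}(SW),\qquad \delta=\tau^2\{\mathrm{tr}(W^2)\}^{1/2},$$

and lemma 1 in Appendix A.2 shows that

$$\alpha/\nu\asymp N/d^{2s+1},\qquad \delta/\nu\asymp q^{1/2}/d.\tag{4}$$

Assumptions (a) and (b) in Appendix A.1 require that $\mu$ and the $\phi_k$ have $s$ square integrable derivatives, that $0<\alpha\to0$, and that $q\to\infty$ with $q=o\{\min(m,N^{1/2})\}$. They make the starting value consistent, with squared error $O_p(n^{-1}+d^{-2s})$. Assumption (c) is that $J(\mu,\phi_k)\ne0$ for some $k$.

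*Theorem 1.* Under assumptions (a)–(c), $\|\hat\mu^{(\infty)}-\mu\|\to0$ in probability if and only if

$$d^{2s+1}/N\to\infty\quad\text{and}\quad d^2/q\to\infty.\tag{5}$$

If condition (5) fails, the error is bounded away from 0 in probability along a subsequence. If it holds then, in $L^2$,

$$\hat\mu^{(\infty)}-\mu=\sum_{k=1}^K\Big\{\bar\xi_k-\frac\alpha\nu\lambda_kJ(\mu,\phi_k)-\frac\delta\nu\lambda_k^{1/2}\zeta_{k}\Big\}\phi_k+o_p\Big(n^{-1/2}+\frac{\alpha+\delta}\nu\Big),\tag{6}$$

where $\zeta=(\zeta_1,\ldots,\zeta_K)^{\mathrm T}$ is independent of the scores and asymptotically $\mathcal N(0,I)$. In that case $\|\hat\mu^{(\infty)}-\mu\|^2$ has exact order in probability

$$\frac1n+\frac q{d^2}+\frac{N^2}{d^{4s+2}}.\tag{7}$$

*Remark 1.* For $N$ independent observations, squared bias and variance are balanced at $d\asymp N^{1/(2s+1)}$. This is the order suggested by treating the working data as independent. By theorem 1 the limit is inconsistent for this choice and for all heavier smoothing.

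*Remark 2.* The random part of expansion (6) has the asymptotic covariance of a single curve multiplied by $n^{-1}+\delta^2/\nu^2$. The Cauchy–Schwarz inequality gives $\delta^2/\nu^2\ge1/q$. Among the tunings allowed by assumption (b), one with a consistent limit exists if and only if $m/n^{1/(2s)}\to\infty$, and one with a root-$n$ consistent limit exists if and only if $m/n\to\infty$. Necessity follows from $d\le q=o(m)$. For sufficiency take $d\asymp q$, and let $q/\min(m,N^{1/2})$ tend to 0 sufficiently slowly. By comparison, $m/n^{1/(2s)}\to\infty$ already allows the starting value to be root-$n$ consistent.

### 3.2. The path of the iterates and the inconsistent limits

For $b\in\mathbb R^K$ write

$$a=(1,-b^{\mathrm T})^{\mathrm T},\qquad \theta=1+|b|^2,\qquad W_\theta=\alpha D(I+\theta\alpha D)^{-1},$$

so that $W_1=W$. Identify $\mathcal S$ with $\mathbb R^q$ through a basis that is orthonormal on the grid. Lemma 2 constructs from the errors a $q\times(K+1)$ matrix $E$ of independent standard normal variables. Define

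$$H(b)=\alpha J(\mu-\Psi b)+\tau^2a^{\mathrm T}E^{\mathrm T}W_\theta Ea.\tag{8}$$

*Theorem 2.* Let $\beta(\cdot)$ solve $2\Lambda\beta'=-\nabla H(\beta)$ with $\beta(0)=0$. Under assumptions (a) and (b), for each fixed $L>0$,

$$\max_{l\le L/(\alpha+\nu+\delta)}\|\hat\mu^{(l)}-\mu+\Psi\beta(l)\|\xrightarrow{\mathrm p}0.$$

Condition (5) says that $\nu$ dominates $\alpha$ and $\delta$. The next result treats the other two extremes.

*Theorem 3.* Suppose that assumptions (a) and (b) hold. In each of the following cases the iterates converge with probability tending to 1.

(i) If $\nu+\delta=o(\alpha)$ and $V$ contains no non-zero polynomial of degree less than $s$, then $\|\hat\mu^{(\infty)}-\mu^\circ\|\to0$ in probability, where $\mu^\circ$ minimizes $J$ over $\mu+V$.

(ii) If $\alpha+\nu=o(\delta)$ and $\lambda_1=\cdots=\lambda_K$, as holds when $K=1$, then $\hat\mu^{(\infty)}-\mu$ converges in distribution in $L^2$ to $\Psi\mathcal C$, where $\mathcal C$ is a standard $K$-variate Cauchy vector.

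*Remark 3.* For the mean and eigenfunctions on $[0,10]$ in the simulation study of Yao and Lee (2006), with $s=2$, direct integration gives $\int(\mu^\circ-\mu)^2\approx1.39$. The rate condition in case (ii) holds, for example, when $s=2$, $m=n$, $d\asymp N^{1/5}$ and $N^{2/5}\ll q\ll N^{1/2}$.

*Remark 4.* The drift is slow: lemma 3 implies that $\|\hat\mu^{(l)}-\hat\mu^{(0)}\|^2=O_p\{l(\alpha+\delta)\}$. Yao and Lee stopped when the relative squared change fell below a fixed tolerance. In the present setting, with $\mu\neq0$, that rule stops after one step with probability tending to 1 and returns a consistent estimate. Our results are thus compatible with their one-step theorems, but meeting the tolerance does not show that the iterate is near its limit.

## 4. The iteration with random observation times

We now keep $m$ and $\mathcal S$ fixed, and suppose that $\mathcal S$ contains $\mu$ and the $\phi_k$ and that $\alpha=o(n^{-1/2})$; see assumption (d). We also consider the *centred iteration*, in which $\hat\xi_{ik}$ is replaced by $\hat\xi_{ik}-n^{-1}\sum_{i'}\hat\xi_{i'k}$. Such centring is a standard device in backfitting.

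*Theorem 4.* Under assumptions (a) and (d) there is an $m_0$ such that the following statements hold for each fixed $m\ge m_0$, as $n\to\infty$.

(i) For each fixed $l$, $\|\hat\mu^{(l)}-\mu\|=O_p(n^{-1/2})$.

(ii) Suppose that $V$ contains a function $v$ with $v(0)=0$ and $v(1)\ne0$. Then there are constants $\epsilon,L>0$ such that

$$\Pr\Big(\max_{l\le L\log n}\|\hat\mu^{(l)}-\mu\|>\epsilon\Big)\to1.$$

Moreover, with probability tending to 1, every fixed point within distance $\epsilon$ of $\mu$ is linearly unstable.

(iii) With probability tending to 1 the centred iteration converges geometrically, and its limit has error $O_p(n^{-1/2})$.

*Remark 5.* The condition in part (ii) holds whenever the vectors $(\phi_k(0))_{k\le K}$ and $(\phi_k(1))_{k\le K}$ are linearly independent, which is the typical case for $K\ge2$. For a random intercept and slope, the proof gives the unstable eigenvalue as $1+6m^{-2}+o(m^{-2})$.

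## 5. Concluding remarks

In the settings studied here, one step of IPS and its limit are different estimators. On a common grid the limit is governed by the relative sizes of the penalty, the noise in the eigenfunctions and the fluctuation of that noise. With random times, a quadrature error of order $m^{-2}$ is enough to make the iteration unstable. Centring the scores avoids both failures: theorem 4 covers random times, and on a common grid the centred iteration simply returns $\hat\mu^{(0)}$.

Because small terms decide the outcome, the thresholds may change with the covariance smoother or the quadrature rule. We have not treated local linear covariance smoothing, data-driven tuning, infinite rank or conditional expectation scores. Nor does theorem 4 describe the iterates after they leave the neighbourhood of $\mu$.

## Appendix A

### *A.1. Assumptions and notation*

Limits are taken as $n\to\infty$, and tuning parameters are deterministic.

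(a) In model (1), $K$, $\mu$, the $\phi_k$, $\sigma^2>0$ and the law of the scores do not depend on $n$. Scores, errors and times are mutually independent. The functions $\mu$ and $\phi_k$ belong to the Sobolev space $\mathcal W^s$ of functions with $s$ square integrable derivatives.

(b) The design is the common grid, $p\ge s$ is fixed, $0<\alpha\to0$, $q\to\infty$, $q=o(m)$ and $q^2=o(N)$.

(c) $J(\mu,\phi_k)\ne0$ for some $k$.

(d) The times are independent ordered uniform samples of fixed size $m$. The space $\mathcal S$ is fixed, has degree $p\ge\max(s,2)$, and contains $\mu$ and the $\phi_k$. Also $0\le\alpha=o(n^{-1/2})$.

We write $|\cdot|$ for the Euclidean norm and for the grid norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Let $\Pi$ be least squares projection on $\mathcal S$ over the grid. We have

$$\big||f|-\|f\|\big|\le m^{-1}\|f'\|,\tag{9}$$

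and Markov's inequality for polynomials gives $\|f^{(r)}\|=O(q^r)\|f\|$ for $f\in\mathcal S$ and $r\le p$. Under assumption (b) the two norms are therefore uniformly equivalent on $\mathcal S$.

Put $\omega=\alpha+\delta$. Let $\mathbf J$ be the Gram matrix of $\mu,\lambda_1^{1/2}\phi_1,\ldots,\lambda_K^{1/2}\phi_K$ under $J$, and define

$$\nu_\theta=\tau^2\,\mathrm{tr}\{\alpha D(I+\theta\alpha D)^{-2}\},\qquad M(\theta)=\{E^{\mathrm T}W_\theta E-\mathrm{tr}(W_\theta)I\}/\|W\|_F.$$

For $\theta\ge1$ we have $0\preceq W_\theta\preceq W\preceq I$ and $\partial_\theta W_\theta=-W_\theta^2$. The matrix $\theta W_\theta$ increases with $\theta$, with derivative $\alpha D(I+\theta\alpha D)^{-2}\preceq SW$. Hence

$$H(b)=\tau^2\,\mathrm{tr}(W)+\alpha\,a^{\mathrm T}\mathbf Ja+\int_1^\theta\nu_x\,\mathrm dx+\delta\,a^{\mathrm T}M(\theta)a,\tag{10}$$

where $\nu/\theta^2\le\nu_\theta\le\nu$ and $|\partial_\theta\nu_\theta|\le2\nu$.

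The entries of the $r$th derivative of $M(\theta)$ have mean 0 and variance at most $2(r!)^2$. By the inequality

$$\sup_{[1,L]}|h|\le|h(1)|+\int_1^L|h'|,\tag{11}$$

$M$, $M'$ and $M''$ are $O_p(1)$ uniformly for bounded $\theta$. Thus $\nabla H$ and $\nabla^2H$ are $O_p(\omega+\nu)$ uniformly on bounded sets.

### *A.2. Auxiliary results and proofs of main theorems*

The first lemma collects facts about splines. Part (i) is of a familiar type; compare Claeskens *et al.* (2009).

*Lemma 1.* Under assumption (b):

(i) $d\asymp\min(q,\alpha^{-1/(2s)})$, $\mathrm{tr}(SW)\asymp\alpha d^{2s+1}$ and $\|W\|_F\asymp q^{1/2}\|W\|\asymp q^{1/2}\alpha d^{2s}$;

(ii) for $f,g\in\mathcal W^s$, we have $\|\Pi f-f\|=o(q^{-s})$, $|W\Pi f|^2=o(\alpha)$ and $\alpha^{-1}\langle\Pi f,W_\theta\Pi g\rangle\to J(f,g)$ uniformly for bounded $\theta\ge1$.

*Proof.* Let $D_1\le\cdots\le D_q$ be the eigenvalues of $D$, of which the first $s$ vanish. If $f$ is orthogonal to the piecewise polynomials of degree less than $s$ on $r$ equal intervals, Poincaré's inequality gives $\|f\|^2=O(r^{-2s})J(f)$. Conversely, deleting knots gives a subspace of $\mathcal S$ of dimension at least $i$ whose knot spacings are at least a constant multiple of $1/i$. On it $J(f)=O(i^{2s})\|f\|^2$. By the min–max principle, $D_i\asymp i^{2s}$ for $i>s$. Part (i) follows by summation, since $W$ has eigenvalues $\alpha D_i/(1+\alpha D_i)$.

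For $f\in\mathcal W^s$ there are $f_q\in\mathcal S$ with $\|(f-f_q)^{(r)}\|=o(q^{r-s})$ for $0\le r\le s$ (Schumaker (2007), chapter 6). By inequality (9), $|\Pi f-f_q|\le|f-f_q|=o(q^{-s})$. This proves the first claim in part (ii). With Markov's inequality it also shows that $\Pi f\to f$ in $\mathcal W^s$.

For any bounded sequence of values $\theta\ge1$ let $g_n=(I+\theta\alpha D)^{-1}\Pi g$. Then $J(g_n)\le J(\Pi g)$ and $|g_n-\Pi g|^2\le\theta\alpha J(\Pi g)$, so $g_n\to g$ weakly in $\mathcal W^s$. Hence

$$\alpha^{-1}\langle\Pi f,W_\theta\Pi g\rangle=J(\Pi f,g_n)\to J(f,g).$$

The remaining claim follows from $W^2\preceq2(W_1-W_2)$. ∎

Let $Y_i$ be the data vector of subject $i$, and put

$$y=\Pi\bar Y,\qquad C=n^{-1}\sum_i(\Pi Y_i-y)(\Pi Y_i-y)^{\mathrm T}.$$

Let $\hat\Lambda$ be the sample covariance matrix of the scores, with divisor $n$, and let $\Phi=(\phi_1,\ldots,\phi_K)$.

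*Lemma 2.* Under assumptions (a) and (b) there are a $q\times K$ matrix $Z$ and a standard normal matrix $E=(e_0,E_1)$, with $E$ independent of the scores, such that

$$T:=(y,Z)=U+\tau E,\qquad U=\Pi(\bar X,\Phi\hat\Lambda^{1/2}).$$

They have the following properties.

(i) With probability tending to 1, $C=cI+Z_0Z_0^{\mathrm T}+R$ for a scalar $c$, where $RZ_0=0$ and $\eta:=\|R\|+\|Z_0-Z\|=o_p(\tau)$.

(ii) Uniformly over bounded $\theta\ge1$ and over matrices $\tilde T$ with $\|\tilde T-T\|=O(\eta)$,

$$\tilde T^{\mathrm T}W_\theta\tilde T=\alpha\mathbf J+\tau^2E^{\mathrm T}W_\theta E+o_p(\omega),\qquad \tilde T^{\mathrm T}W_\theta^2\tilde T=\tau^2E^{\mathrm T}W_\theta^2E+o_p(\omega).$$

(iii) $M(1)$ converges in distribution to a symmetric matrix whose entries on and above the diagonal are independent centred normal variables, with variances 2 and 1 respectively.

*Proof.* Write the centred $n\times K$ score matrix as $n^{1/2}\Xi\hat\Lambda^{1/2}$, where $\Xi$ has orthonormal columns orthogonal to the vector $\mathbf 1$. Complete $(n^{-1/2}\mathbf 1,\Xi)$ to an orthogonal matrix, and multiply $n^{-1/2}(\Pi Y_1,\ldots,\Pi Y_n)$ by it on the right. Given the scores, the product is $(U+\tau E,\ \tau E_2)$ with $(E,E_2)$ standard normal. Also

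$$C=ZZ^{\mathrm T}+\tau^2E_2E_2^{\mathrm T}.$$

Since $\tau^2q\to0$, lemma 1 gives $Z^{\mathrm T}Z\to\Lambda$ in probability.

Put $c=\tau^2(n-K-1)$ and $R_1=\tau^2E_2E_2^{\mathrm T}-cI$. The standard bound for Wishart matrices (Vershynin (2018), theorem 4.6.1) gives

$$\|R_1\|=O_p[\tau^2\{(nq)^{1/2}+q\}]=o_p(\tau).$$

Let $\Gamma$ be the part of the spectral decomposition of $C-cI$ that belongs to its $K$ largest eigenvalues, and let $R=C-cI-\Gamma$. By Weyl's inequality, $\|R\|\le\|R_1\|$, and so $\|\Gamma-ZZ^{\mathrm T}\|\le2\|R_1\|$. The matrix $Z_0=\Gamma Z(Z^{\mathrm T}\Gamma Z)^{-1/2}$ satisfies $Z_0Z_0^{\mathrm T}=\Gamma$ and $\|Z_0-Z\|=O(\|R_1\|)$. This proves part (i).

By lemma 1, $U^{\mathrm T}W_\theta U=\alpha\mathbf J+o_p(\alpha)$ and $U^{\mathrm T}W_\theta^2U=o_p(\alpha)$. Given the scores, each entry of $\tau E^{\mathrm T}W_\theta^rU$, $r\ge1$, has mean 0 and variance at most

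$$\tau^2\|WU\|^2\le\tau^2\|W\|\,\|U^{\mathrm T}WU\|=O_p(q^{-1/2}\delta\alpha)=o_p(\omega^2).$$

By inequality (11) the cross-terms are $o_p(\omega)$ uniformly in $\theta$. This gives part (ii) for $\tilde T=T$. Replacing $T$ by $\tilde T$ changes either matrix by $O(\eta\|WT\|+\eta^2\|W\|)$. This is $o_p(\omega)$, because $\tau\|WT\|=O_p(\omega)$ and $\tau^2\|W\|\le\delta$.

Part (iii) follows from Lyapunov's theorem after diagonalizing $W$, since $\|W\|/\|W\|_F\to0$. ∎

Write $f_l=\hat\mu^{(l)}$ and $\Delta_l=f_{l+1}-f_l$. In the next lemma $a_l$ and $\theta_l$ correspond to $b_l$. Remainders are uniform in $l$, and 'for bounded $b_l$' means uniformly over those $l$ with $|b_l|\le L$, for any fixed $L$.

*Lemma 3.* Under assumptions (a) and (b), with probability tending to 1 there are vectors $b_l\in\mathbb R^K$ and numbers $F_{-1}\ge F_0\ge F_1\ge\cdots$ with the following properties.

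(i) $\|f_l-\bar X+\Psi b_l\|=o_p(|b_l|+n^{-1/2})+O_p(d^{-s})$, and $|b_0|=o_p(n^{-1/2})+O_p(d^{-s})$.

(ii) $F_{-1}=\tau^2\,\mathrm{tr}(W)+\alpha J(\mu)+O_p(\delta)+o_p(\alpha)$. For bounded $b_l$,

$$F_l=H(b_l)+O(|\Delta_l|^2)+o_p(\omega).$$

For each fixed $\vartheta\ge1$ and all $l$ with $\theta_l\ge\vartheta$,

$$F_l\ge\tau^2\,\mathrm{tr}(W)+\nu\Big(1-\frac1\vartheta\Big)+\frac{\vartheta}{\theta_l}\,a_l^{\mathrm T}\{\alpha\mathbf J+\delta M(\vartheta)\}a_l-o_p(\omega).\tag{12}$$

(iii) $\sum_{l\ge0}|\Delta_l|^2=O_p(\omega)$ and, for bounded $b_l$,

$$Z^{\mathrm T}\Delta_l=\tfrac12\nabla H(b_l)+o_p(\omega+|\Delta_l|).\tag{13}$$

(iv) Either $\|f_l\|\to\infty$, or both $f_l$ and $b_l$ converge. In the second case, $\nabla H(b_\infty)=o_p(\omega)$ for bounded $b_\infty$.

*Proof.* *Descent.* Put $r_l=y-f_l$. The surface fitted in step 1 is $C+r_lr_l^{\mathrm T}$. Let $P_l$ project on its $K$ leading eigenvectors, and put $u_l=P_lr_l$ and $w_l=r_l-u_l$. Then $f_0=Sy$ and $f_{l+1}=S(y-u_l)$.

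Let $P_*$ project on the range of $Z_0$, which is the leading eigenspace of $C$. For projections $P$ of rank $K$ define

$$\mathcal E(P,f)=\mathrm{tr}\{(P_*-P)C\}+|(I-P)(y-f)|^2+\alpha J(f).$$

All three terms are non-negative, and $P_l$ minimizes $\mathcal E(\cdot,f_l)$. Put $F_{-1}=y^{\mathrm T}Wy$ and

$$F_l=\mathrm{tr}\{(P_*-P_l)C\}+(y-u_l)^{\mathrm T}W(y-u_l).$$

The last term is the minimum of $|y-u_l-f|^2+\alpha J(f)$, and it is attained at $f_{l+1}$. Strong convexity of this criterion and the minimizing property of $P_l$ give

$$F_l+|\Delta_l|^2\le\mathcal E(P_l,f_l)\le F_{l-1},\qquad l\ge0.\tag{14}$$

For the second inequality compare $P_l$ with $P_{l-1}$, or with $P_*$ when $l=0$.

Lemma 2 gives the stated expansion of $F_{-1}$. Since $\tau^2\,\mathrm{tr}(W)\le\min(\tau^2q,\ q^{1/2}\delta)$ and $\alpha=O(d^{-2s})$,

$$F_{-1}=O_p(d^{-2s})+o_p(n^{-1}),\qquad \eta F_{-1}=o_p(\omega).\tag{15}$$

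*Reduction to $K$ dimensions.* We drop the index $l$. Put $A=PZ_0$ and $B=(I-P)Z_0$. As $RP_*=0$,

$$|\mathrm{tr}(PR)|\le\eta\,\mathrm{tr}\{P(I-P_*)\}=\eta\|(I-P)P_*\|_F^2=O(\eta)\|B\|_F^2.$$

Therefore

$$\mathrm{tr}\{(P_*-P)C\}=\|B\|_F^2-\mathrm{tr}(PR)=\{1+O(\eta)\}\|B\|_F^2.\tag{16}$$

By inequality (14), $\|B\|_F^2$, $|w|^2$ and $|\Delta|^2$ are at most $2F_{-1}$ for every $l$. Thus $A$ has rank $K$ and its columns are within $o_p(1)$ of those of $\Psi$. Define $b$ by $u=Ab$. Part (i) now follows from $f=y-Ab-w$, $|r_0|^2\le F_{-1}$, expression (15) and lemmas 1 and 2.

The range of $P$ is invariant under $C+rr^{\mathrm T}$, so $(I-P)(Z_0Z_0^{\mathrm T}+R+rr^{\mathrm T})A=0$. Multiplying on the right by $(A^{\mathrm T}A)^{-1}$ gives

$$B+\Theta=-wb^{\mathrm T},\qquad \Theta=(I-P)RA(A^{\mathrm T}A)^{-1}.\tag{17}$$

Since $RA=-RB$, we have $\|\Theta\|_F=O(\eta)\|B\|_F$. Put

$$\tilde Z=Z_0+\Theta=A-wb^{\mathrm T},\qquad\tilde T=(y,\tilde Z),\qquad z=\tilde Ta.$$

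Lemma 2, part (ii), applies to $\tilde T$. Now $y-u=z-|b|^2w$ and $w=W(y-u)+\Delta$. Using $W(I+|b|^2W)^{-1}=W_\theta$, we obtain

$$w=W_\theta z+\Delta',\qquad \Delta'=(I+|b|^2W)^{-1}\Delta.\tag{18}$$

*The objective.* By expressions (15)–(17), followed by completion of the square in $w$ and equation (18),

$$\begin{aligned}F_l&=|b|^2|w|^2+(z-|b|^2w)^{\mathrm T}W(z-|b|^2w)+o_p(\omega)\\&=z^{\mathrm T}W_\theta z+|b|^2\Delta^{\mathrm T}(I+|b|^2W)^{-1}\Delta+o_p(\omega).\end{aligned}$$

This holds without any bound on $b$. For bounded $b$, lemma 2 gives $z^{\mathrm T}W_\theta z=H(b)+o_p(\omega)$. For any $b$ with $\theta\ge\vartheta$, monotonicity of $\theta W_\theta$ gives $z^{\mathrm T}W_\theta z\ge(\vartheta/\theta)z^{\mathrm T}W_\vartheta z$. Applying lemma 2 at the fixed value $\vartheta$, and using $\int_1^\vartheta\nu_x\,\mathrm dx\ge\nu(1-1/\vartheta)$, proves inequality (12).

Taking $\vartheta=1$ shows that $F_{-1}-\inf_lF_l=O_p(\omega)$. Inequality (14) then gives the first claim in part (iii).

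*The increments.* From $A^{\mathrm T}w=0$ we have $\tilde Z^{\mathrm T}w+b|w|^2=0$. Substitute equation (18), and let $b$ be bounded. Since $\Delta'=\Delta-|b|^2W\Delta'$ and $\|W\tilde Z\|=o_p(1)$,

$$\tilde Z^{\mathrm T}\Delta'=Z^{\mathrm T}\Delta+o_p(|\Delta|).$$

Also $|w|^2-|W_\theta z|^2=2w^{\mathrm T}\Delta'-|\Delta'|^2=o_p(|\Delta|)$. Finally, lemma 2 and differentiation of expression (8) give

$$\tilde Z^{\mathrm T}W_\theta z+b|W_\theta z|^2=-\tfrac12\nabla H(b)+o_p(\omega).$$

These three relations prove equation (13).

*Convergence.* We use theorem 3.2 of Absil *et al.* (2005). Suppose that a real analytic function $\mathcal F$ and a sequence $f_l$ satisfy $\mathcal F(f_l)-\mathcal F(f_{l+1})\ge c'|\nabla\mathcal F(f_l)||\Delta_l|$ for some $c'>0$, and that equal successive values imply $\Delta_l=0$. Then the sequence either converges or tends to infinity. The proof of that theorem uses analyticity only near an accumulation point.

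Take $\mathcal F(f)=\min_P\mathcal E(P,f)$. The $K$th eigenvalue of $C-cI+r_lr_l^{\mathrm T}$ is at least $\min_k\lambda_k-o_p(1)$. The next is at most $\|B\|^2+|w|^2+\eta=o_p(1)$. So $\mathcal F$ is analytic near the iterates and their accumulation points, and

$$\nabla\mathcal F(f_l)=2\alpha Df_l-2w_l=-2(I+\alpha D)\Delta_l.$$

By inequality (14), $\mathcal F(f_l)-\mathcal F(f_{l+1})\ge|\Delta_l|^2$, so the theorem applies for each fixed sample. If $f_l$ converges then so do $P_l$ and $b_l$. Letting $l\to\infty$ in equation (13) completes the proof. ∎

#### *A.2.1. Proof of theorem 1*

By expression (4), condition (5) is equivalent to $\omega=o(\nu)$. Put $\gamma=(\lambda_k^{1/2}J(\mu,\phi_k))_{k\le K}$, which is non-zero by assumption (c). Put $\zeta=E_1^{\mathrm T}We_0/\|W\|_F$. By lemma 2, $\zeta$ is independent of the scores and asymptotically $\mathcal N(0,I)$.

Differentiate equation (10) and apply lemma 3, part (iv). On the event that the iterates converge and $|b_\infty|\le1$,

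$$\nu_{\theta_\infty}b_\infty=\alpha\gamma+\delta\zeta+O_p(\omega)|b_\infty|+o_p(\omega).\tag{19}$$

Suppose that $\omega=o(\nu)$, and fix $\vartheta>1$. If $\theta_l\ge\vartheta$ for some $l$, inequality (12) and $F_l\le F_{-1}$ give $\nu(1-1/\vartheta)\le O_p(\omega)$. This event has probability tending to 0. Hence $\sup_l|b_l|=o_p(1)$, and the iterates converge with probability tending to 1. Equation (19) gives

$$b_\infty=(\alpha\gamma+\delta\zeta)/\nu+o_p(\omega/\nu).$$

Since $d^{-s}=o(\delta/\nu)$, lemma 3, part (i), yields expansion (6). The vector $(n^{1/2}\bar\xi,\zeta)$ has a non-singular normal limit and $\gamma\ne0$. The leading term in expansion (6) therefore has exact order $n^{-1/2}+\omega/\nu$, which gives expression (7).

If condition (5) fails, pass to a subsequence on which $\nu=O(\omega)$. On the event where equation (19) applies,

$$|\alpha\gamma+\delta\zeta|/\omega\le O_p(1)|b_\infty|+o_p(1).$$

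The left-hand side is bounded away from 0 in probability. The same is then true of $|b_\infty|$, which we set to $\infty$ when there is no limit. By lemma 3, part (i), it is also true of $\|\hat\mu^{(\infty)}-\mu\|$. ∎

#### *A.2.2. Proof of theorem 2*

Put $\kappa=\omega+\nu$, which tends to 0, and consider $l\le L/\kappa$. By lemma 3, part (iii), and the Cauchy–Schwarz inequality, $\sum_{i<l}|\Delta_i|=O_p(1)$. So $f_l$ and $b_l$ are uniformly $O_p(1)$.

Monotonicity of $\theta W_\theta$ gives $H(0)-\inf H=O_p(\omega)$. Along the flow, $2\int\beta'^{\mathrm T}\Lambda\beta'\le H(0)-\inf H$. Thus $\beta$ exists at all times and is uniformly $O_p(1)$ on $[0,L/\kappa]$.

We have $Z^{\mathrm T}(y-f_l)=\Lambda b_l+o_p(1)$ and $b_0=o_p(1)$. Summing equation (13), and separately integrating the flow, gives

$$\Lambda b_l=-\tfrac12\sum_{i<l}\nabla H(b_i)+o_p(1),\qquad \Lambda\beta(l)=-\tfrac12\sum_{i<l}\nabla H\{\beta(i)\}+O_p(l\kappa^2).$$

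On bounded sets $\nabla H$ has Lipschitz constant $O_p(\kappa)$. The discrete Gronwall inequality gives $\max_l|b_l-\beta(l)|=o_p(1)$, and lemma 3, part (i), completes the proof. ∎

#### *A.2.3. Proof of theorem 3*

In case (i), $J$ is positive definite on $V$. So there is a $c_1>0$ with $a^{\mathrm T}\mathbf Ja/\theta\ge c_1$ for all large $\theta$. Choose $\vartheta$ in this range with $c_1\vartheta>J(\mu)+1$. Inequality (12) and $F_l\le F_{-1}$ show that, with probability tending to 1, $\theta_l<\vartheta$ for all $l$. The iterates therefore converge.

By lemma 3, part (iv), and equation (10), the gradient of the strictly convex quadratic $b\mapsto J(\mu-\Psi b)$ is $o_p(1)$ at $b_\infty$. Hence $\mu-\Psi b_\infty\to\mu^\circ$ in probability, which proves the claim.

In case (ii), put $\rho(b)=a^{\mathrm T}M(1)a/|a|^2$. We have $0\preceq\partial_\theta(\theta W_\theta)\preceq SW$ and $\tau^2E^{\mathrm T}SWE=O_p(\nu)=o_p(\delta)$. Therefore

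$$\delta^{-1}\{H(b)-\tau^2\,\mathrm{tr}(W)\}=\rho(b)+o_p(1),\tag{20}$$

together with first derivatives, uniformly on bounded sets.

Let $a_*=(1,-b_*^{\mathrm T})^{\mathrm T}$ be an eigenvector for the smallest eigenvalue $\rho_*$ of $M(1)$. The law of $M(1)$ is orthogonally invariant, so the line spanned by $a_*$ is uniformly distributed and $b_*$ is standard $K$-variate Cauchy. By lemma 2, part (iii), we may work on an event, of probability arbitrarily near 1, on which $|b_*|$, $\|M(1)\|$ and the reciprocal of the gap above $\rho_*$ are bounded.

Direct calculation gives

$$(b-b_*)^{\mathrm T}\nabla\rho(b)=2\{\rho(b)-\rho_*\}\,a^{\mathrm T}a_*/|a|^2.$$

On the ball $|b-b_*|^2\le|b_*|^2+1$, which contains 0, we have $a^{\mathrm T}a_*\ge\frac12$. There the right-hand side is at least a constant multiple of $|b-b_*|^2$. Since $\Lambda=\lambda_1I$, there is a $c_2>0$ such that, within the ball,

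$$\frac{\mathrm d}{\mathrm dx}|\beta(x)-b_*|^2\le-\delta\{c_2|\beta(x)-b_*|^2-o_p(1)\}.$$

So the flow stays in the ball. Given a small $\epsilon>0$, the proof of theorem 2 now supplies an $L$ such that $|b_l-b_*|\le\epsilon$ for $L/\delta\le l\le2L/\delta$, outside an event of vanishing probability.

By lemma 3, part (iii), one of these $l$ has $|\Delta_l|^2=O_p(\delta^2)$. For that $l$, lemma 3, part (ii), and equation (20) give

$$F_l\le\tau^2\,\mathrm{tr}(W)+\delta\{\rho_*+O(\epsilon^2)+o_p(1)\}.$$

The sequence $F_l$ is non-increasing. Inequality (12) with $\vartheta=1$ therefore gives $\rho(b_{l'})\le\rho_*+O(\epsilon^2)+o_p(1)$ for all $l'\ge l$. Because of the spectral gap, the angle between the lines spanned by $a_{l'}$ and $a_*$ is $O(\epsilon)+o_p(1)$. As $b_*$ is bounded, the same bound holds for $|b_{l'}-b_*|$.

Thus the iterates converge and $b_\infty-b_*=o_p(1)$. The result follows from lemma 3, part (i), with $\mathcal C=-b_*$. ∎

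#### *A.2.4. Proof of theorem 4*

*Linearization.* Here $\mathcal S$ carries the $L^2$ inner product, and $P$ is the projection on $V$. Write $x_l=\hat\mu^{(l)}-\mu$ and $x_{l+1}=\mathcal G_n(x_l)$. For one subject's times put

$$\mathcal A(h)=m^{-1}\sum_{j=1}^mh(t_j),\qquad \mathcal Q_m(g)=\sum_{j=2}^mg(t_j)(t_j-t_{j-1}).$$

The surface in step 1 is a quadratic polynomial in $x$. By the law of large numbers its coefficients converge to those of $\sum_k\lambda_k\phi_k\otimes\phi_k+x\otimes x$. Near $x=0$ the projection $\hat P$ on its $K$ leading eigenfunctions is a smooth function of the surface. The update is a polynomial in $(x,\hat P)$, whose coefficients also converge. Those that do not multiply $x$ are $O_p(n^{-1/2})$, since they arise from centred averages and from the penalty.

Hence $\mathcal G_n(0)=O_p(n^{-1/2})$, and $\mathcal G_n$ converges in probability, in $C^1$ on a ball about 0, to a map whose derivative $\mathcal T$ at 0 satisfies

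$$\int u\,\mathcal Tx=\sum_k\mathbb E\{\mathcal A(u\phi_k)\,\mathcal Q_m(x\phi_k)\},\qquad u,x\in\mathcal S.\tag{21}$$

As $x_0=O_p(n^{-1/2})$, part (i) follows.

*Expansion in $m$.* Let $g$ and $h$ have Lipschitz derivatives. For a sample of $m-1$ times,

$$\begin{aligned}\mathbb E\{\mathcal Q_{m-1}(g)\}&=\int g(t)\{1-(1-t)^{m-1}-(m-1)t(1-t)^{m-2}\}\,\mathrm dt\\&=\int g-\frac{2g(0)}m-\frac{3g'(0)}{m^2}+O(m^{-3}).\end{aligned}\tag{22}$$

In the first line, the first two terms give the expected sum including $j=1$, with $t_0=0$, and the third removes that term.

Insert a further point $t$, with neighbours $t_-<t<t_+$. The sum increases by $I(t)=(t-t_-)\{g(t)-g(t_+)\}$. If $t$ is the last point then instead $I(t)=(t-t_-)g(t)$, and if it is the first then $I(t)=(t_+-t)g(t_+)$. By exchangeability,

$$\mathbb E\{\mathcal A(h)\mathcal Q_m(g)\}=\mathbb E\{\mathcal Q_{m-1}(g)\}\int h+\mathbb E\int hI.\tag{23}$$

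An interior gap of length $\ell$ contributes $-\ell^3(hg')(t_-)/6+O(\ell^4)$ to $\int hI$. The two end gaps contribute $\ell^2(hg)(0)/2+O(\ell^3)$ and $\ell^2(hg)(1)/2+O(\ell^3)$. Each gap has $\mathbb E(\ell^r)=r!\,m^{-r}\{1+O(m^{-1})\}$, and the $j$th time is within $O(m^{-1/2})$ of $j/m$ in root mean square. Thus

$$\mathbb E\int hI=m^{-2}\Big\{(hg)(0)+(hg)(1)-\int hg'\Big\}+o(m^{-2}).\tag{24}$$

Combining expressions (21)–(24), $\mathcal T=\mathcal T_0+m^{-2}\{\mathcal B+o(1)\}$, where

$$\mathcal T_0x=Px-\frac2m\,x(0)\,\chi,\qquad \chi=\sum_k\phi_k(0)\phi_k,$$

$$\int u\,\mathcal Bx=-3(x\,Pu)'(0)+\sum_k\Big\{(ux\phi_k^2)(0)+(ux\phi_k^2)(1)-\int u\phi_k\,(x\phi_k)'\Big\}.$$

*An unstable eigenvalue.* Let $V_0=\{v\in V:v(0)=0\}$, and write matrices in blocks for $\mathcal S=V_0\oplus V_0^\perp$. For $v\in V_0$ the last display reduces to

$$\int v\,\mathcal Bv=\tfrac12\,v(1)^2\sum_k\phi_k(1)^2.\tag{25}$$

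Under the condition of part (ii) the block $\mathcal B_{11}$ therefore has positive trace. So it has an eigenvalue $z_0$ with positive real part.

The operator $\mathcal T_0$ is block diagonal and is the identity on $V_0$. On $V_0^\perp=\mathrm{span}(\chi)\oplus V^\perp$ it is triangular, with diagonal blocks $1-2\|\chi\|^2/m$ and 0. The first of these is absent if $\chi=0$. For bounded complex $z$, the second diagonal block of $(1+z/m^2)I-\mathcal T$ thus has an inverse of norm $O(m)$.

The off-diagonal blocks are $O(m^{-2})$, so the Schur complement is $m^{-2}\{zI-\mathcal B_{11}+o(1)\}$, locally uniformly in $z$. By Hurwitz's theorem $\mathcal T$ has an eigenvalue $1+\{z_0+o(1)\}/m^2$, whose modulus exceeds 1 for $m\ge m_0$. When $V=\mathrm{span}(1,t)$, equation (25) with $v(t)=3^{1/2}t$ gives $z_0=6$.

Continuity of the spectrum and the $C^1$ convergence of $\mathcal G_n$ prove the claim about fixed points.

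*Escape.* Fix $m\ge m_0$. Write $x=x'+x''$, where $x'$ lies in the spectral subspace of $\mathcal T$ for the eigenvalues of largest modulus and $x''$ lies in the complementary one. Choose norms on these subspaces so that

$$|\mathcal Tx'|\ge\varrho_1|x'|,\qquad|\mathcal Tx''|\le\varrho_2|x''|,\qquad\varrho_1>\max(1,\varrho_2).$$

Any linear map sufficiently close to $\mathcal T$ preserves the cone $|x''|\le|x'|$, and on that cone it multiplies $|x'|$ by at least a fixed $\varrho>1$. For small $\epsilon$, with probability tending to 1, the mean value theorem shows that successive increments $\Delta_l=x_{l+1}-x_l$ are related by such maps for as long as the iterates stay in the ball of radius $\epsilon$.

It remains to show that the increments enter the cone. By linearity of step 4,

$$\Delta_0=\mathcal Tx_0-\psi_n+o_p(n^{-1/2}),$$

where $\psi_n$ is a centred average over subjects, built from the scores (3) evaluated at the true mean and eigenfunctions. The errors $\varepsilon_{i1}$ do not occur in $\psi_n$. Their contribution to $n^{1/2}x_0$ has a non-singular normal limit, since $t_{i1}$ has positive density on $(0,1)$. It is also uncorrelated with all the other terms.

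So $n^{1/2}\Delta_0$ has a normal limit $g$ whose component $g'$ is non-zero almost surely. For each fixed $l$, $n^{1/2}\Delta_l$ converges in distribution to $\mathcal T^lg$. By taking $l_0$ large and $c_3>0$ small, we make the limiting probability that $\Delta_{l_0}$ lies in the cone, with $|\Delta_{l_0}'|\ge c_3n^{-1/2}$, as near to 1 as we wish. From then on $|\Delta_l'|$ grows by at least the factor $\varrho$ at each step until the iterates leave the ball. For large $n$ they must leave it before step $\log n/\log\varrho$. This proves part (ii).

*Centring.* For the centred iteration, the same linearization holds with the expectation in equation (21) replaced by the covariance of $\mathcal A(u\phi_k)$ and $\mathcal Q_m(x\phi_k)$. By expressions (22)–(24) this covariance is $O(m^{-2})$. For $m\ge m_0$, with probability tending to 1, $\mathcal G_n$ is therefore a contraction with constant $\frac12$ on a fixed ball about 0. Since $\mathcal G_n(0)$ and $x_0$ are $O_p(n^{-1/2})$, the contraction mapping theorem gives part (iii). ∎
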